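# A Short Proof of the Contraction Property for Graphical Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Tan, Liu and Zhang (2017) estimate a sparse inverse correlation matrix by a sequence of reweighted graphical lasso programs. Their main theorem states that each program halves the error up to an oracle term, so that about $\log\log d$ programs attain the rate $\sqrt{s/n}$. We derive this theorem from two elementary inequalities and a tail bound for sample correlations. The first inequality bounds the error of a program by a residual attached to its weights. The second bounds the next residual by that error. The proof uses no enlarged support sets, no localized intermediate estimator and no optimality conditions. It needs weaker structural assumptions, and it shows that every program in the sequence has a solution. The spectral norm rate and the semiparametric version follow in a few lines.

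**Keywords**: Contraction, Gaussian graphical model, Oracle rate, Reweighted graphical lasso, Self-concordance.

## 1 Introduction

Suppose that we observe $n$ independent copies of a $d$-dimensional vector $\boldsymbol X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^*)$ with $\boldsymbol\Sigma^*\succ0$. Write $\boldsymbol\Sigma^*=\mathbf W\mathbf C^*\mathbf W$, where $\mathbf C^*$ is the correlation matrix and $\mathbf W$ is the diagonal matrix of standard deviations. The edges of the conditional independence graph are the nonzero off-diagonal entries of $\boldsymbol\Theta^*=(\boldsymbol\Sigma^*)^{-1}$, or equivalently of $\boldsymbol\Psi^*=(\mathbf C^*)^{-1}$. The task is to estimate these matrices when there are at most $s$ such entries.

The graphical lasso (Yuan and Lin, 2007; Friedman et al., 2008) estimates $\boldsymbol\Psi^*$ at the Frobenius rate $\sqrt{s\log d/n}$ (Rothman et al., 2008). Folded concave penalties (Fan and Li, 2001; Zhang, 2010a) reduce the bias of the $\ell_1$ penalty, and they can be handled through a sequence of weighted $\ell_1$ problems (Zou and Li, 2008). Zhang (2010b) proved an error recursion for such a sequence in linear regression. Related recursions appear in Huang and Zhang (2012), Fan et al. (2018) and Pan et al. (2021). For graphical models, Sun, Tan, Liu and Zhang (2017), henceforth STLZ, prove in their Theorem 3.5 that the iterates contract to the oracle rate $\sqrt{s/n}$.

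The proof in STLZ follows the regression argument. At every stage it enlarges the true support by the entries with small weights, and shows by induction that the enlarged set has at most $2s$ elements. It then bounds the error using the Karush–Kuhn–Tucker conditions, an intermediate estimator confined to a small ball, and a comparison of Bregman divergences. Counting the concentration bounds, it passes through fifteen auxiliary statements (their A.1–A.7, D.1–D.5, E.1, E.2 and E.8).

In this paper, we show that these devices can be dropped. In regression the size of the enlarged set matters because the loss is curved only in nearly sparse directions. The log-determinant is curved in every direction, so it suffices to track one number. Let $e_\ell$ be the Frobenius error of the $\ell$-th iterate, let $K=\|\boldsymbol\Psi^*\|_2$, and let $g$ be the Frobenius norm of the score on the true support. We attach a residual $r_\ell$ to the $\ell$-th weights and prove

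$$
\underbrace{e_\ell\le 4K^2\,r_{\ell-1}}_{\text{Solving}},\qquad\qquad
\underbrace{r_\ell\le g+\frac{e_\ell}{8K^2}}_{\text{Reweighting}}.
$$

The first inequality requires a small residual. Composing the two gives $r_\ell\le g+r_{\ell-1}/2$, so the residual stays small. Composing them in the other order gives $e_\ell\le 4K^2g+e_{\ell-1}/2$, which is the contraction property.

The ingredients have precedents. Comparing the objective with its value at the truth is the approach of Rothman et al. (2008) and Janková and van de Geer (2018), who work in a neighborhood of the truth. Our global curvature bound is a form of the self-concordance inequality (Nesterov, 2004, Section 4.1); Bach (2010) used self-concordance to obtain statistical error bounds. Huang and Zhang (2012) express the graphical lasso divergence through the eigenvalues that we use. Counting only the excess of the noise over the penalty is familiar from the lasso with small penalty levels (Sun and Zhang, 2013). The case split in the reweighting inequality comes from Zhang (2010b) and Lemma A.6 of STLZ, where it is applied on the true support. Our contribution is to organize the proof around one residual that covers edges and non-edges together.

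Section 2 recalls the estimator, and Section 3 states the results. Section 4 treats semiparametric models, and Section 5 discusses the scope of the argument. Complete proofs are in the supplementary material that follows the references. They use no result of STLZ.

**Notation**: We write $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^{\mathrm T}\mathbf B)$. The matrix $\mathbf A_S$ agrees with $\mathbf A$ on the index set $S$ and vanishes elsewhere. The symmetric positive definite matrices form the cone $\mathcal S^d_+$, and $x_+=\max\{x,0\}$. Throughout, $n,d\ge2$ and $s\ge1$. The symbol $\mathcal O_{\mathbb P}$ refers to $n\to\infty$, with $d$ and $s$ allowed to depend on $n$.

## 2 The Sequential Convex Approximation

Let $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_{k=1}^n\boldsymbol X^{(k)}(\boldsymbol X^{(k)})^{\mathrm T}$, $\widehat{\mathbf W}^2=\mathrm{diag}(\widehat{\boldsymbol\Sigma})$ and $\widehat{\mathbf C}=\widehat{\mathbf W}^{-1}\widehat{\boldsymbol\Sigma}\widehat{\mathbf W}^{-1}$. For nonnegative weights $\boldsymbol\Lambda=(\Lambda_{ij})_{i\ne j}$, define

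$$
\mathcal L(\boldsymbol\Psi)=\langle\boldsymbol\Psi,\widehat{\mathbf C}\rangle-\log\det\boldsymbol\Psi,
\qquad
F_{\boldsymbol\Lambda}(\boldsymbol\Psi)=\mathcal L(\boldsymbol\Psi)+\sum_{i\ne j}\Lambda_{ij}|\Psi_{ij}|.
$$

Given $\lambda>0$ and a weight function $\mathrm w$ with $\mathrm w(0)=1$, the iterates are

$$
\widehat{\boldsymbol\Psi}^{(\ell)}=\operatorname*{argmin}_{\boldsymbol\Psi\in\mathcal S^d_+}F_{\boldsymbol\Lambda^{(\ell-1)}}(\boldsymbol\Psi),
\qquad
\Lambda^{(\ell-1)}_{ij}=\lambda\,\mathrm w\big(|\widehat\Psi^{(\ell-1)}_{ij}|\big),
\qquad \ell\ge1. \tag{2.1}
$$

We start from any diagonal $\widehat{\boldsymbol\Psi}^{(0)}$, so that the first program is the graphical lasso, as in the proofs of STLZ. Our argument applies unchanged to any start whose weights on the non-edges are at least $\lambda/2$. After $T$ programs, the estimator of $\boldsymbol\Theta^*$ is $\widetilde{\boldsymbol\Theta}^{(T)}=\widehat{\mathbf W}^{-1}\widehat{\boldsymbol\Psi}^{(T)}\widehat{\mathbf W}^{-1}$.

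Weights can vanish and $\widehat{\mathbf C}$ can be singular. The existence of the minimizers in (2.1) is therefore part of what we prove.

## 3 Theoretical Results

We first state the assumptions and compare them with those of STLZ.

### 3.1 Assumptions

Let $S=\{(i,j):i\ne j,\ \Psi^*_{ij}\ne0\}$ and $K=\|\boldsymbol\Psi^*\|_2$. Since $\mathbf C^*$ has unit diagonal, $K\ge1$.

**Assumption 3.1** (Structure)**.** We have $|S|\le s$, and $K$ is bounded by a constant.

STLZ assume that $\|\boldsymbol\Theta^*\|_2$ and the variances are bounded, which bounds $K=\|\mathbf W\boldsymbol\Theta^*\mathbf W\|_2$. We do not need their bounds on $\lambda_{\min}(\boldsymbol\Theta^*)$ or on the maximum absolute row sum $\|\boldsymbol\Sigma^*\|_\infty$.

**Assumption 3.2** (Weights)**.** The function $\mathrm w:[0,\infty)\to[0,1]$ is nonincreasing. It satisfies $\mathrm w(\alpha\lambda)=0$ and $\mathrm w(c\lambda)\ge1/2$ for some $\alpha>0$ and $c\ge8K^2$.

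**Assumption 3.3** (Signal Strength)**.** For every $(i,j)\in S$, we have $|\Psi^*_{ij}|\ge(\alpha+c)\lambda$.

STLZ fix $c=2(32K^2+\|\boldsymbol\Sigma^*\|_\infty^2\vee1)$ below their display (A.1), so their assumptions imply ours. Some lower bound on $c$ is necessary; see Section 5. They print (2.1) and Assumption 3.3 without absolute values, with $\mathrm w=1$ on the negative axis. Our proof is also valid under that reading.

We make the conditions $\lambda\asymp\sqrt{\log d/n}$ and $n\gtrsim s\log d$ explicit as

$$
\lambda=A\sqrt{\frac{\log d}{n}}\ \text{ with } A\ge20 \text{ bounded},
\qquad\quad 8K\lambda\sqrt s\le1. \tag{3.1}
$$

The second condition says that $n\ge64A^2K^2s\log d$. It is weaker than the condition $8K^2\lambda\sqrt s<1$ in Theorem A.2 of STLZ. As in their proof, $A$ is taken large so that the event $\|\widehat{\mathbf C}-\mathbf C^*\|_{\max}\le\lambda/2$ is likely. On this event our proof of the contraction is deterministic and valid for any $A$.

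### 3.2 Main Theory

The results below carry the same numbers as their counterparts in STLZ. The first is the usual rate of the graphical lasso.

**Proposition 3.4** (One-step Estimator)**.** Under Assumption 3.1 and (3.1), with probability at least $1-4/d$,

$$
\|\widehat{\boldsymbol\Psi}^{(1)}-\boldsymbol\Psi^*\|_{\mathrm F}\le6K^2\lambda\sqrt s\lesssim\sqrt{\frac{s\log d}{n}}.
$$

The main theorem says that reweighting removes the logarithm.

**Theorem 3.5** (Contraction Property)**.** Let Assumptions 3.1–3.3 and (3.1) hold. With probability at least $1-4/d$, every program in (2.1) has a unique solution, and for all $\ell\ge1$,

$$
\|\widehat{\boldsymbol\Psi}^{(\ell)}-\boldsymbol\Psi^*\|_{\mathrm F}
\le4\|\boldsymbol\Psi^*\|_2^2\,\|\nabla\mathcal L(\boldsymbol\Psi^*)_S\|_{\mathrm F}
+\frac12\|\widehat{\boldsymbol\Psi}^{(\ell-1)}-\boldsymbol\Psi^*\|_{\mathrm F}. \tag{3.2}
$$

If $T\ge\log_2(\lambda\sqrt n)=\frac12\log_2\log d+\log_2A$, then

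$$
\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\|_{\mathrm F}=\mathcal O_{\mathbb P}\Big(\sqrt{\frac sn}\Big).
$$

STLZ state (3.2) with the constant $8$ and probability $1-8/d$. The threshold for $T$ is the one used in their proof. Rescaling gives the rate for the concentration matrix.

**Theorem 3.6** (Rate in Spectral Norm)**.** In the setting of Theorem 3.5, let $T\ge\log_2(\lambda\sqrt n)$, and let $\sigma_{\min}^2=\min_j\Sigma^*_{jj}$ be bounded away from zero. Then

$$
\|\widetilde{\boldsymbol\Theta}^{(T)}-\boldsymbol\Theta^*\|_2=\mathcal O_{\mathbb P}\Big(\sqrt{\frac sn}\vee\sqrt{\frac{\log d}{n}}\Big).
$$

*Proofs of Proposition 3.4, Theorems 3.5 and 3.6.* See Appendix A. □

## 4 Extension to Semiparametric Graphical Models

The proof of Theorem 3.5 uses only that $\widehat{\mathbf C}$ is symmetric, has unit diagonal, and concentrates entrywise around $\mathbf C^*$. It therefore covers rank-based estimators, which need not be positive semidefinite.

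**Definition 4.1** (Nonparanormal; Liu et al., 2012)**.** The vector $\boldsymbol X$ is nonparanormal with latent correlation matrix $\mathbf C^*\succ0$ if $(f_1(X_1),\dots,f_d(X_d))\sim\mathcal N(\mathbf 0,\mathbf C^*)$ for some strictly increasing functions $f_j$.

For $i\ne j$, Kendall's tau and the associated correlation estimate are

$$
\widehat\tau_{ij}=\binom n2^{-1}\sum_{k<m}\mathrm{sign}\big\{(X_i^{(k)}-X_i^{(m)})(X_j^{(k)}-X_j^{(m)})\big\},
\qquad
\widehat C^\tau_{ij}=\sin\Big(\frac\pi2\widehat\tau_{ij}\Big).
$$

Set $\widehat C^\tau_{ii}=1$. The next statement contains Theorem 4.3 of STLZ.

**Theorem 4.2.** For nonparanormal observations, Theorem 3.5 holds with $\boldsymbol\Psi^*=(\mathbf C^*)^{-1}$ and with $\widehat{\mathbf C}^\tau$ in place of $\widehat{\mathbf C}$.

*Proof of Theorem 4.2.* See Appendix B. □

## 5 Conclusion and Discussions

The contraction property is the composition of a bound for solving and a bound for reweighting. Two examples mark the limits of the result. Neither is used in the proofs.

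First, the constant $c$ cannot be arbitrary. Let $\mathrm w(t)=1\{t<\lambda/6\}$, $\alpha=1/6$ and $c=1/12$. Let $\boldsymbol\Sigma^*$ be the identity except for $\Sigma^*_{12}=\Sigma^*_{21}=-\lambda/4$. Then Assumption 3.3 holds and $s=2$. With probability at least $1-4/d$, all off-diagonal entries of $\widehat{\mathbf C}$ are at most $\lambda$ in absolute value. In that case $F_{\boldsymbol\Lambda^{(0)}}(\boldsymbol\Psi)\ge\mathrm{tr}\,\boldsymbol\Psi-\log\det\boldsymbol\Psi\ge F_{\boldsymbol\Lambda^{(0)}}(\mathbf I)$, so every iterate equals $\mathbf I$. The error is at least $\lambda/4$, which is not $O(n^{-1/2})$ when $d\to\infty$.

Second, we have not treated Theorem 3.8 of STLZ, a separate refinement whose first bound fails as stated. Take $s/2\to\infty$ disjoint edges, each with correlation $-1/2$, and let $\lambda\sqrt s\to0$. That bound asserts $\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\|_2=\mathcal O_{\mathbb P}(n^{-1/2})$. By Appendix A, with probability tending to one, the iterates with $\ell\ge1$ are within $8K^2\lambda\sqrt s$ of $\boldsymbol\Psi^*$. For $T\ge2$ and large $n$, the entries in $S$ are then unpenalized, so $(\widehat{\boldsymbol\Psi}^{(T)})^{-1}$ agrees with $\widehat{\mathbf C}$ on $S$. Hence

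$$
\|(\widehat{\mathbf C}-\mathbf C^*)_S\|_{\max}\le\|(\widehat{\boldsymbol\Psi}^{(T)})^{-1}-\mathbf C^*\|_2\lesssim\|\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*\|_2.
$$

Multiplied by $\sqrt n$, the left side is the largest absolute value among $s/2$ i.i.d. variables with a nondegenerate normal limit, so it diverges in probability. The same example contradicts the maximum norm claim in Lemma D.4 of STLZ, from which they deduce the oracle rate. Theorem 3.5 is unaffected, because the second moment bound in (C.2) below is enough.

# Supplementary Material

Appendix A proves the results of Section 3, and Appendix B proves Theorem 4.2. Appendix C supplies the tail bound.

## A Rate of Convergence in Frobenius Norm

Write $\mathbf G=\nabla\mathcal L(\boldsymbol\Psi^*)=\widehat{\mathbf C}-\mathbf C^*$. This matrix has zero diagonal. The *residual* of the weights $\boldsymbol\Lambda$ is $r(\boldsymbol\Lambda)=(\sum_{i\ne j}R_{ij}^2)^{1/2}$, where

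$$
R_{ij}=\begin{cases}|G_{ij}|+\Lambda_{ij},&(i,j)\in S,\\[2pt] \big(|G_{ij}|-\Lambda_{ij}\big)_+,&(i,j)\notin S.\end{cases} \tag{A.1}
$$

On an edge, both the noise and the penalty can move the estimate away from the truth. On a non-edge, the penalty opposes the noise.

### A.1 Proofs of Proposition 3.4, Theorems 3.5 and 3.6

Put $e_\ell=\|\widehat{\boldsymbol\Psi}^{(\ell)}-\boldsymbol\Psi^*\|_{\mathrm F}$, $r_\ell=r(\boldsymbol\Lambda^{(\ell)})$ and $g=\|\mathbf G_S\|_{\mathrm F}$. By Lemma C.1, the event $\mathcal J=\{\|\mathbf G\|_{\max}\le\lambda/2\}$ has probability at least $1-4/d$.

*Proof of Proposition 3.4.* On $\mathcal J$, the initial weights give $R_{ij}\le3\lambda/2$ on $S$ and $R_{ij}=0$ elsewhere. Thus $r_0\le\frac32\lambda\sqrt s\le1/(4K)$, and Lemma A.1 gives $e_1\le6K^2\lambda\sqrt s$. □

*Proof of Theorem 3.5.* We work on $\mathcal J$, where $g\le\lambda\sqrt s/2$. Suppose that $r_{\ell-1}\le2\lambda\sqrt s$, as we have just seen for $\ell=1$. Then $4Kr_{\ell-1}\le1$ by (3.1). By Lemma A.1, the $\ell$-th program has a unique solution and $e_\ell\le4K^2r_{\ell-1}$. Lemma A.2 and $c\ge8K^2$ then give

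$$
r_\ell\le g+\frac{e_\ell}{c}\le g+\frac{r_{\ell-1}}2\le2\lambda\sqrt s.
$$

By induction, these statements hold for all $\ell\ge1$. Applying Lemma A.2 to $\widehat{\boldsymbol\Psi}^{(\ell-1)}$, we obtain

$$
e_\ell\le4K^2r_{\ell-1}\le4K^2g+\frac{e_{\ell-1}}2,
$$

which is (3.2).

For the rate, iterate (3.2) and use $2^{-T}\lambda\le n^{-1/2}$:

$$
e_T\le8K^2g+2^{1-T}e_1\le8K^2g+12K^2\sqrt{s/n}.
$$

Lemma C.1 gives $\mathbb Eg^2\le256\,s/n$. By Markov's inequality, for every $t\ge1$ we have $e_T\le140\,tK^2\sqrt{s/n}$ with probability at least $1-4/d-t^{-2}$. This proves the rate when $d\to\infty$.

When $d$ stays bounded, $\mathcal J$ is not needed. All weights in $[0,\lambda]$ satisfy $r(\boldsymbol\Lambda)\le\|\mathbf G\|_{\mathrm F}+\lambda d=\mathcal O_{\mathbb P}(n^{-1/2})$, so Lemma A.1 gives the rate directly. A general sequence of dimensions reduces to these two cases along subsequences. □

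*Proof of Theorem 3.6.* Let $\mathbf D=\mathbf W\widehat{\mathbf W}^{-1}$ and $Z=\max_j|D_{jj}^{-2}-1|$. Each $D_{jj}^{-2}$ has the law of $\chi^2_n/n$. By (C.3), $\mathbb P(Z>\varepsilon)\le2de^{-n\varepsilon^2/8}$ for $0<\varepsilon\le1$. Since $n\ge64\log d$ by (3.1), it follows that $\mathbb P(Z>1/2)\to0$ and $Z=\mathcal O_{\mathbb P}(\sqrt{\log d/n})$.

When $Z\le1/2$, we have $\|\mathbf D\|_2\le\sqrt2$ and $\|\mathbf D-\mathbf I\|_2\le Z$. The identity

$$
\mathbf W(\widetilde{\boldsymbol\Theta}^{(T)}-\boldsymbol\Theta^*)\mathbf W
=\mathbf D(\widehat{\boldsymbol\Psi}^{(T)}-\boldsymbol\Psi^*)\mathbf D+(\mathbf D-\mathbf I)\boldsymbol\Psi^*\mathbf D+\boldsymbol\Psi^*(\mathbf D-\mathbf I)
$$

then gives $\|\widetilde{\boldsymbol\Theta}^{(T)}-\boldsymbol\Theta^*\|_2\le\sigma_{\min}^{-2}(2e_T+3KZ)$. Now apply Theorem 3.5. □

### A.2 Technical Lemmas

Both lemmas are deterministic. The first bounds the error by the residual.

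**Lemma A.1** (Solving)**.** If $r=r(\boldsymbol\Lambda)\le1/(4K)$, then $F_{\boldsymbol\Lambda}$ has a unique minimizer $\widehat{\boldsymbol\Psi}$ in $\mathcal S_+^d$, and $\|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi^*\|_{\mathrm F}\le4K^2r$.

*Proof of Lemma A.1.* Take any $\boldsymbol\Psi=\boldsymbol\Psi^*+\boldsymbol\Delta\in\mathcal S^d_+$ with $F_{\boldsymbol\Lambda}(\boldsymbol\Psi)\le F_{\boldsymbol\Lambda}(\boldsymbol\Psi^*)$. Let $\mathbf B=(\mathbf C^*)^{1/2}\boldsymbol\Delta(\mathbf C^*)^{1/2}$, with eigenvalues $\mu_k>-1$, and let $b=\|\mathbf B\|_{\mathrm F}$. Then $\|\boldsymbol\Delta\|_{\mathrm F}\le Kb$. Since $\langle\boldsymbol\Delta,\mathbf C^*\rangle=\mathrm{tr}\,\mathbf B$ and $\det\boldsymbol\Psi/\det\boldsymbol\Psi^*=\det(\mathbf I+\mathbf B)$,

$$
F_{\boldsymbol\Lambda}(\boldsymbol\Psi)-F_{\boldsymbol\Lambda}(\boldsymbol\Psi^*)
=\sum_k\big\{\mu_k-\log(1+\mu_k)\big\}
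+\sum_{i\ne j}\big\{G_{ij}\Delta_{ij}+\Lambda_{ij}(|\Psi_{ij}|-|\Psi^*_{ij}|)\big\}.
$$

In the first sum, $|\mu_k|\le b$ gives

$$
\mu_k-\log(1+\mu_k)=\mu_k^2\int_0^1\frac{t\,dt}{1+t\mu_k}\ge\frac{\mu_k^2}{2(1+b)}.
$$

Each term of the second sum is at least $-R_{ij}|\Delta_{ij}|$. On $S$ this is the triangle inequality, and off $S$ it holds because $|\Psi_{ij}|-|\Psi^*_{ij}|=|\Delta_{ij}|$. The Cauchy–Schwarz inequality now yields

$$
0\ge\frac{b^2}{2(1+b)}-rKb.
$$

Hence $b\le2Kr(1+b)\le2Kr+b/2$. So $b\le4Kr$, and $\|\boldsymbol\Delta\|_{\mathrm F}\le4K^2r$.

In particular, the nonempty set $\{F_{\boldsymbol\Lambda}\le F_{\boldsymbol\Lambda}(\boldsymbol\Psi^*)\}$ is bounded. It is also closed, because $F_{\boldsymbol\Lambda}$ is continuous on $\mathcal S_+^d$ and tends to infinity at singular matrices. It therefore contains a minimizer, which is unique by the strict convexity of $-\log\det$. □

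The second lemma bounds the residual by the error of the matrix that produced the weights.

**Lemma A.2** (Reweighting)**.** Let Assumptions 3.2 and 3.3 hold, and suppose that $\|\mathbf G\|_{\max}\le\lambda/2$. For any matrix $\boldsymbol\Phi$, the weights $\Lambda_{ij}=\lambda\mathrm w(|\Phi_{ij}|)$ satisfy

$$
r(\boldsymbol\Lambda)\le\|\mathbf G_S\|_{\mathrm F}+c^{-1}\|\boldsymbol\Phi-\boldsymbol\Psi^*\|_{\mathrm F}.
$$

*Proof of Lemma A.2.* By the triangle inequality, it suffices to show that for $i\ne j$,

$$
R_{ij}\le|(\mathbf G_S)_{ij}|+c^{-1}|\Phi_{ij}-\Psi^*_{ij}|.
$$

We always have $R_{ij}\le|(\mathbf G_S)_{ij}|+\lambda$, which settles the case $|\Phi_{ij}-\Psi^*_{ij}|\ge c\lambda$. Suppose instead that $|\Phi_{ij}-\Psi^*_{ij}|<c\lambda$. If $(i,j)\in S$, then $|\Phi_{ij}|\ge\alpha\lambda$, so $\Lambda_{ij}=0$ and $R_{ij}=|G_{ij}|$. If $(i,j)\notin S$, then $|\Phi_{ij}|<c\lambda$, so $\Lambda_{ij}\ge\lambda/2$ and $R_{ij}=0$. □

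## B Semiparametric Graphical Model

*Proof of Theorem 4.2.* The distribution of the data enters the proof of Theorem 3.5 only through (C.1) and its consequences (C.2). So we need only verify (C.1) for $\mathbf G=\widehat{\mathbf C}^\tau-\mathbf C^*$.

We use two classical facts. The first is the identity $C^*_{ij}=\sin(\frac\pi2\mathbb E\widehat\tau_{ij})$ for nonparanormal vectors (Kruskal, 1958; Liu et al., 2012). The second is the inequality of McDiarmid (1989): if a function $Y$ of $n$ independent variables changes by at most $a$ when one of them is replaced, then $\mathbb P(|Y-\mathbb EY|>u)\le2\exp\{-2u^2/(na^2)\}$.

For $\widehat\tau_{ij}$ we may take $a=4/n$. Since $x\mapsto\sin(\pi x/2)$ is $2$-Lipschitz,

$$
\mathbb P(|G_{ij}|>t)\le\mathbb P\big(|\widehat\tau_{ij}-\mathbb E\widehat\tau_{ij}|>t/2\big)\le2e^{-nt^2/32}. \qquad\square
$$

## C Concentration Inequality

**Lemma C.1** (Sample Correlations)**.** For Gaussian observations, all $i\ne j$ and all $t>0$,

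$$
\mathbb P(|G_{ij}|>t)\le8e^{-nt^2/32}. \tag{C.1}
$$

Consequently, for $\lambda\ge20\sqrt{\log d/n}$,

$$
\mathbb EG_{ij}^2\le\frac{256}n
\qquad\text{and}\qquad
\mathbb P\big(\|\mathbf G\|_{\max}>\lambda/2\big)\le\frac4d. \tag{C.2}
$$

*Proof of Lemma C.1.* For $|\theta|\le1/4$, we have $\log\mathbb Ee^{\theta(\chi_1^2-1)}=-\theta-\frac12\log(1-2\theta)\le2\theta^2$. Chernoff's bound with $\theta=\pm\varepsilon/4$ gives the standard inequality

$$
\mathbb P\big(|\chi^2_n/n-1|>\varepsilon\big)\le2e^{-n\varepsilon^2/8},\qquad0<\varepsilon\le1. \tag{C.3}
$$

Since $|G_{ij}|\le2$, we may assume that $\varepsilon=t/2\le1$. Let $\rho=C^*_{ij}$, and define $\mathbf x,\mathbf y\in\mathbb R^n$ by $x_k=X_i^{(k)}/(n\Sigma^*_{ii})^{1/2}$ and $y_k=X_j^{(k)}/(n\Sigma^*_{jj})^{1/2}$. Each of

$$
\|\mathbf x\|_2^2,\qquad\|\mathbf y\|_2^2,\qquad\frac{\|\mathbf x+\mathbf y\|_2^2}{2+2\rho},\qquad\frac{\|\mathbf x-\mathbf y\|_2^2}{2-2\rho}
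$$

has the law of $\chi^2_n/n$. Outside an event of probability at most $8e^{-nt^2/32}$, all four are within $\varepsilon$ of $1$. Then $|1-\|\mathbf x\|_2\|\mathbf y\|_2|\le\varepsilon$. The identity $4\mathbf x^{\mathrm T}\mathbf y=\|\mathbf x+\mathbf y\|_2^2-\|\mathbf x-\mathbf y\|_2^2$ also gives $|\mathbf x^{\mathrm T}\mathbf y-\rho|\le\varepsilon$. As $\widehat C_{ij}=\mathbf x^{\mathrm T}\mathbf y/(\|\mathbf x\|_2\|\mathbf y\|_2)$ lies in $[-1,1]$,

$$
|G_{ij}|=\big|\widehat C_{ij}\,(1-\|\mathbf x\|_2\|\mathbf y\|_2)+(\mathbf x^{\mathrm T}\mathbf y-\rho)\big|\le2\varepsilon=t.
$$

This proves (C.1). Integrating it gives $\mathbb EG_{ij}^2\le\int_0^\infty8e^{-nu/32}\,du=256/n$. A union bound over the pairs $i<j$ gives $\mathbb P(\|\mathbf G\|_{\max}>\lambda/2)\le4d^2e^{-n\lambda^2/128}\le4/d$. □
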